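# Empirical spectral processes without fourth moments: the exact trade-off between tails and entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the function-indexed integrated periodogram of a multivariate linear process with finite second moments, such as a sampled Lévy-driven state space model. We remove a finite-dimensional term, which for scalar processes amounts to self-normalization, and ask when a functional central limit theorem holds. Under $2+\delta$ moments we prove a Bernstein inequality of Gaussian form, valid up to the contribution of a few innovations. For every class with polynomial covering numbers it yields a necessary and sufficient condition: the largest single summand must be negligible. We then determine the exact tail condition required by a given entropy bound. Covering numbers of order $\varepsilon^{-v}$, $v>2$, require tails of order $o(t^{-4v/(v+2)})$. Entropy of order $\varepsilon^{-\gamma}$, $\gamma<2$, requires tails of order $o(t^{-4}(\log t)^{2/\gamma})$. For state space models we obtain goodness of fit statistics whose limits contain no fourth-order term.

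## 1 Introduction

A continuous-time linear state space model
$$dX_t=AX_t\,dt+B\,dL_t,\qquad Y(t)=CX_t,\tag{1}$$
driven by a Lévy process $L$, can reproduce jumps and heavy tails. Its stationary samples $Y_k=Y(k\Delta)$ form a multivariate linear process. Inference in the frequency domain uses the periodogram
$$I_n(\omega)=\frac1{2\pi n}\Big(\sum_{k=1}^nY_ke^{-ik\omega}\Big)\Big(\sum_{k=1}^nY_ke^{-ik\omega}\Big)^H$$
through the integrals $\int\operatorname{tr}(\varphi I_n)\,d\omega$. Centered, scaled and indexed by $\varphi$ in a class $\mathcal F$, these integrals form the empirical spectral process.

Fasen-Hartmann and Mayer (2022) proved that the Whittle estimator for (1) is consistent under second moments. Their central limit theorem for a single integrated periodogram needs fourth moments. They also observe that the theory of empirical spectral processes usually rests on exponential inequalities, and hence on strong model assumptions.

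Let $\mathcal N(\varepsilon,\mathcal F)$ denote the $L^2$ covering numbers of $\mathcal F$. The functional central limit theorems (FCLTs) of Dahlhaus (1988) and Dahlhaus and Polonik (2009) assume bounds on moments or cumulants of all orders, together with a condition of the type
$$\int_0^1\big(\log\mathcal N(\varepsilon,\mathcal F)\big)^2d\varepsilon<\infty.\tag{2}$$
Mikosch and Norvaiša (1997) assume four moments and a stronger entropy condition. Bardet et al. (2008) treat Sobolev balls. Anderson (1993) and Kokoszka and Mikosch (1997) treat indicators of intervals, and Can et al. (2010) treat stable noise.

For (1), Fasen-Hartmann and Mayer (2023) prove an FCLT under (2) and cumulant bounds of all orders, or under four moments for Sobolev and indicator classes. They describe a "conflict of goals" between weak assumptions on the class and weak moment assumptions. In the locally stationary setting, Dahlhaus and Polonik (2009) ask whether non-Gaussian processes really need a stronger entropy condition than Gaussian ones (their Remark 2.10). They also conjecture that smaller classes need far fewer moments.

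This paper determines the trade-off for stationary linear processes with i.i.d. noise $(N_k)$ of finite variance. A finite-dimensional term, caused by the sample covariance of the noise, has to be removed first. The FCLT then holds for all uniformly bounded classes of the size given on the left **if and only if** the condition on the right holds.

| Size of $\mathcal F$ | Condition on the noise |
|---|---|
| $\mathcal N(\varepsilon,\mathcal F)=O(\varepsilon^{-v})$, $v<2$ | none |
| $\mathcal N(\varepsilon,\mathcal F)=O(\varepsilon^{-v})$, $v>2$ | $t^{4v/(v+2)}\,\mathbb P(\Vert N_1\Vert>t)\to0$ |
| $\log\mathcal N(\varepsilon,\mathcal F)=O(\varepsilon^{-\gamma})$, $0<\gamma<2$ | $t^4(\log t)^{-2/\gamma}\,\mathbb P(\Vert N_1\Vert>t)\to0$ |
| $\log\mathcal N(\varepsilon,\mathcal F)=O(\varepsilon^{-\gamma})$, $\gamma\ge2$ | never satisfied |

For comparison, (2) allows only $\gamma<1/2$. The two middle rows are cases of one criterion, Theorem 3. Behind it is a single obstruction, the product of the two largest innovations.

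For an individual class with polynomial covering numbers, and noise with $2+\delta$ moments, Theorem 2 gives a necessary and sufficient condition on the pair of class and noise. It is a spectral counterpart of the envelope condition of Alexander (1987) for Vapnik–Červonenkis classes. Both theorems rest on an exponential inequality that needs only $2+\delta$ moments.

Two questions are left open: the exact condition at $v=2$, where $2+\delta$ moments suffice, and a criterion for an arbitrary individual class.

Section 2 introduces the model and the adjusted process. Section 3 contains the main results, and Section 4 applies them to state space models. The proofs follow in Section 5 and use four lemmas collected in Section 6.

### Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $M^\top$, $M^H$ for the transpose and conjugate transpose. Integrals in $\omega$ run over $[-\pi,\pi]$. We put $\|\varphi\|_2^2=\frac1{2\pi}\int\|\varphi\|^2d\omega$, and $\|\varphi\|_\infty$ is the essential supremum. Covering numbers refer to closed $\|\cdot\|_2$-balls with centers in the class. The symbol $\mathbb E_t$ means integration over the variable with index $t$ alone. The positive constants $\mathfrak c,\mathfrak C$ may vary between occurrences and never depend on $n$.

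## 2 Preliminaries

**Assumption A.**

- (A1) $(N_k)_{k\in\mathbb Z}$ is i.i.d. in $\mathbb R^d$, centered, with a finite positive definite covariance matrix $\Sigma$.
- (A2) $Y_k=\sum_{j\ge0}\Phi_jN_{k-j}$ with $\Phi_j\in\mathbb R^{m\times d}$ and $\sum_jj\|\Phi_j\|<\infty$.
- (A3) No $x\ne0$ satisfies $\Phi_jx=0$ for all $j$.

Positive definiteness and (A3) are normalizations. To achieve them, restrict the noise to the span of its support and project out the common kernel of the $\Phi_j$. We assume neither $d=m$ nor invertibility.

Put $\Phi(\omega)=\sum_j\Phi_je^{-ij\omega}$ and $\widehat\Sigma_n=n^{-1}\sum_{k=1}^nN_kN_k^\top$. The spectral density and its random counterpart are
$$f=\frac1{2\pi}\Phi\Sigma\Phi^H,\qquad f_n=\frac1{2\pi}\Phi\widehat\Sigma_n\Phi^H.$$
Let $\mathcal H$ be the real Hilbert space of square integrable functions $\varphi:[-\pi,\pi]\to\mathbb C^{m\times m}$ with $\varphi=\varphi^H$ and $\varphi(-\omega)=\varphi(\omega)^\top$. Since $I_n,f,f_n\in\mathcal H$, nothing is lost by taking index functions from $\mathcal H$.

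**Definition 1.** The *adjusted empirical spectral process* is
$$E_n(\varphi)=\sqrt n\int\operatorname{tr}\big(\varphi\,(I_n-f_n)\big)\,d\omega,\qquad\varphi\in\mathcal H.$$
The *FCLT holds on* a totally bounded class $\mathcal F\subset\mathcal H$ if $E_n$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight limit.

A random centering of this kind is also used by Can et al. (2010). Suprema of $E_n$ are measurable, because $E_n$ is continuous on the separable space $\mathcal H$.

Define the real $d\times d$ matrices
$$a_h(\varphi)=\frac1{2\pi}\int\Phi^H\varphi\,\Phi\,e^{ih\omega}\,d\omega,\qquad h\in\mathbb Z.$$
They satisfy $a_{-h}=a_h^\top$ and $\sum_h\|a_h(\varphi)\|^2\le\mathfrak C\|\varphi\|_2^2$. For $S\subset\{1,\dots,n\}$ put
$$Q_n^S(\varphi)=\frac1{\sqrt n}\sum_{s,t\in S,\ s\ne t}N_s^\top a_{s-t}(\varphi)N_t,\qquad Q_n=Q_n^{\{1,\dots,n\}}.$$
The next result is routine. Its scalar version for finitely many lags goes back to Anderson and Walker (1964).

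**Proposition 1.** *Let Assumption A hold. For every totally bounded $\mathcal F$, $\sup_{\mathcal F}|E_n-Q_n|\to0$ in probability. The finite-dimensional distributions of $E_n$ converge to those of a centered Gaussian process $G$ with*
$$\operatorname{Cov}(G(\varphi),G(\psi))=4\pi\int\operatorname{tr}(\varphi f\psi f)\,d\omega-2\operatorname{tr}\big(a_0(\varphi)\Sigma a_0(\psi)\Sigma\big).$$

**Remark 1.** Each of the following processes differs from $E_n$ by a tight linear term of finite rank, and in (b) also by a factor converging to a positive constant. Each therefore satisfies an FCLT on exactly the same classes as $E_n$.

(a) If $\mathbb E\|N_1\|^4<\infty$, the classical process
$$\sqrt n\int\operatorname{tr}(\varphi(I_n-f))\,d\omega=E_n(\varphi)+\operatorname{tr}\big(a_0(\varphi)\sqrt n(\widehat\Sigma_n-\Sigma)\big).$$
Without fourth moments $\sqrt n(\widehat\Sigma_n-\Sigma)$ is not tight, which is why an adjustment is needed.

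(b) If $m=d=1$, the self-normalized process
$$\sqrt n\int\varphi\Big(\frac{I_n}{\int I_n}-\frac f{\int f}\Big)d\omega=\frac1{\int I_n}E_n\Big(\varphi-\frac{\int\varphi f}{\int f}\Big).$$

(c) In general, the process
$$\sqrt n\int\operatorname{tr}\big(\varphi(I_n-PI_n)\big)\,d\omega=E_n(\varphi-P\varphi),$$
where $P$ is the orthogonal projection of $\mathcal H$ onto $\{\Phi M\Phi^H:M=M^\top\in\mathbb R^{d\times d}\}$. It can be computed from the data and $\Phi$, without observing the noise.

## 3 The adjusted empirical spectral process

### 3.1 An exponential inequality

**Theorem 1.** *Let Assumption A hold and $\mathbb E\|N_1\|^p<\infty$ for some $p>2$. There are constants $\eta,C_0>0$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that, for all large $n$, all $\varphi\in\mathcal H$ and all $1\le x\le n^\eta$,*
$$\mathbb P\Big(\Omega_n\cap\Big\{\min_{|S|\le C_0x/\log n}|Q_n(\varphi)-Q_n^S(\varphi)|>C_0\,b_n(\varphi,x)\Big\}\Big)\le C_0e^{-x},$$
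*where*
$$b_n(\varphi,x)=\sqrt x\,\|\varphi\|_2+x\min\big\{\|\varphi\|_2,\ n^{-1/2}\|\varphi\|_\infty\big\}.$$

The quantity $b_n$ is the usual Bernstein bound for Gaussian noise. At confidence level $1-e^{-x}$, heavy tails therefore act only through the mutual products of $O(x/\log n)$ innovations. For $x$ below a small multiple of $\log n$ they do not act at all.

The proof combines the inequality of Giné et al. (2000) with a count of the large summands. The count is in the spirit of the deletion method of Janson and Ruciński (2004).

### 3.2 A criterion for a given class

The largest summand of $Q_n$ over $\mathcal F$ is
$$M_n(\mathcal F)=\frac1{\sqrt n}\max_{1\le t<s\le n}\ \sup_{\varphi\in\mathcal F}\big|N_s^\top a_{s-t}(\varphi)N_t\big|.$$
We call $\mathcal F$ *polynomial* if $\mathcal N(\varepsilon,\mathcal F)=O(\varepsilon^{-v})$ as $\varepsilon\to0$ for some $v>0$. Vapnik–Červonenkis classes with a square integrable envelope are polynomial. So are Hölder continuous images of bounded subsets of a Euclidean space.

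**Theorem 2.** *Let Assumption A hold and let $\mathcal F$ be totally bounded.*

*(a) If the FCLT holds on $\mathcal F$, then $M_n(\mathcal F)\to0$ in probability.*

*(b) Let $\mathbb E\|N_1\|^p<\infty$ for some $p>2$, and let $\mathcal F$ be polynomial or the convex hull of a polynomial class. Then the FCLT holds on $\mathcal F$ if and only if $M_n(\mathcal F)\to0$ in probability.*

The role of the envelope function in the i.i.d. theory is thus taken by the *Fourier envelope* $c(h)=\sup_{\mathcal F}\|a_h(\varphi)\|$. By Markov's inequality, $\sum_{h=1}^nc(h)^p=o(n^{p/2-1})$ is sufficient in (b). For power tails the criterion becomes fully explicit.

**Corollary 1.** *Let Assumption A hold with $d=1$ and $\mathbb P(|N_1|>t)\asymp t^{-p}$ as $t\to\infty$, where $2<p<4$. Let $\mathcal F$ be as in Theorem 2(b), and let $c(h)$ lie within constant factors of a nonincreasing sequence. Then the FCLT holds on $\mathcal F$ if and only if $c(h)=o(h^{1/2-2/p})$.*

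### 3.3 The trade-off between tails and entropy

We measure the size of a class by the radius $\rho(u)$ that can be achieved with $u$ balls.

**Assumption B.** The function $\rho:[1,\infty)\to(0,\infty)$ is nonincreasing. There are $0<\alpha<\frac12<\beta$ and $K\ge1$ such that, for $1\le u\le w$,

- (B1) $\rho(w)/\rho(u)\ge K^{-1}(u/w)^\alpha$,
- (B2) $\rho(w)/\rho(u)\le K(\log2u/\log2w)^\beta$.

A class $\mathcal F$ is *of type $\rho$* if $\sup_{\mathcal F}\|\varphi\|_\infty<\infty$ and, for some constant $\mathfrak C$, $\mathcal N(\mathfrak C\rho(u),\mathcal F)\le u$ for all $u\in\mathbb N$.

Let $R$ run through the $m^2$ matrix units of $\mathbb R^{m\times m}$, and put
$$\varphi_{h,R}(\omega)=Re^{-ih\omega}+R^\top e^{ih\omega},\qquad\mathcal F_\rho=\{0\}\cup\{\rho(h)\varphi_{h,R}:h\in\mathbb N,\ R\}.$$
This class indexes the sample autocovariances with weights $\rho(h)$.

**Theorem 3.** *Under Assumptions A and B the following are equivalent.*

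*(i) The FCLT holds on every class of type $\rho$.*

*(ii) The FCLT holds on $\mathcal F_\rho$.*

*(iii) $\dfrac{\rho(n)}{\sqrt n}\max_{k\le n}\|N_k\|^2\to0$ in probability.*

**Corollary 2.** *Under Assumption A, all four rows of the table in Section 1 hold.*

**Remark 2.** If $\beta>1$, the proof does not use uniform boundedness. It can therefore be dropped for polynomial classes and for $\gamma<1$. No bracketing, smoothness or symmetry is assumed in Theorem 3.

## 4 Lévy-driven state space models

Consider the stationary solution of (1). As in Fasen-Hartmann and Mayer (2022), let $L$ be centered with a finite positive definite covariance matrix, let $(A,B,C)$ be minimal, and let the spectrum of $A$ lie in $\{\Re z<0,\ |\Im z|<\pi/\Delta\}$. Then (A2) holds with
$$\Phi_j=Ce^{A\Delta j},\qquad N_k=\int_{(k-1)\Delta}^{k\Delta}e^{A(k\Delta-u)}B\,dL_u.$$
Controllability gives (A1). Observability gives (A3), because $A$ is a polynomial in $e^{A\Delta}$. Let $\nu$ be the Lévy measure of $L$.

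**Corollary 3.** *Under Assumption B, the FCLT holds on every class of type $\rho$ if and only if*
$$n\,\nu\big(\{z:\|Bz\|^2>\sqrt n/\rho(n)\}\big)\to0.$$

We also obtain statistics of Grenander–Rosenblatt and Bartlett type that remain valid when the fourth moment is infinite.

**Corollary 4.** *Let $\mathbb E\|L_1\|^p<\infty$ for some $p>2$, and let $g\in\mathcal H$ be bounded. Put $\varphi_\lambda=g\mathbf 1_{[-\lambda,\lambda]}$ and $\psi_\lambda=\varphi_\lambda-P\varphi_\lambda$. Then*
$$\sqrt n\sup_{0\le\lambda\le\pi}\Big|\int_{-\lambda}^\lambda\operatorname{tr}\big(g(I_n-PI_n)\big)\,d\omega\Big|\ \xrightarrow{\ \mathcal D\ }\ \sup_{0\le\lambda\le\pi}|G(\psi_\lambda)|,$$
*and $\operatorname{Cov}(G(\psi_\lambda),G(\psi_{\lambda'}))=4\pi\int\operatorname{tr}(\psi_\lambda f\psi_{\lambda'}f)\,d\omega$.*

The limit is the same as for a Brownian driver with the same covariance.

## 5 Proofs

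### 5.1 Proof for Section 2

*Proof of Proposition 1.* Put $d_n(\omega)=\sum_{t=1}^nN_te^{-it\omega}$. Then $\sum_{k=1}^nY_ke^{-ik\omega}=\Phi d_n+r_n$, where
$$r_n(\omega)=\sum_{j\ge0}\Phi_je^{-ij\omega}\Big(\sum_{t=1-j}^{n-j}-\sum_{t=1}^n\Big)N_te^{-it\omega}.$$
The bracket has at most $2j$ terms. By (A2), the $L^2(\mathbb P)$ norms of the Fourier coefficients of $r_n$ have a sum bounded in $n$. In particular $\|r_n\|_\infty=O_{\mathbb P}(1)$. Expanding the periodogram gives
$$E_n(\varphi)-Q_n(\varphi)=\frac1{2\pi\sqrt n}\int\big(2\Re(r_n^H\varphi\Phi d_n)+r_n^H\varphi r_n\big)\,d\omega.$$
Since $\|d_n\|_2=O_{\mathbb P}(\sqrt n)$, this is at most $O_{\mathbb P}(1)\|\varphi\|_2$, uniformly in $\varphi$.

If $\varphi$ is a fixed trigonometric polynomial, the Fourier coefficients of $\varphi\Phi d_n$ are bounded in $L^2(\mathbb P)$. Parseval's identity then shows that the difference is $O_{\mathbb P}(n^{-1/2})$. Covering $\mathcal F$ by finitely many small balls around trigonometric polynomials proves the first claim.

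Next, write
$$Q_n(\varphi)=2\sum_{h=1}^{n-1}\operatorname{tr}(a_h(\varphi)^\top Z_{n,h}),\qquad Z_{n,h}=n^{-1/2}\sum_{t=1}^{n-h}N_{t+h}N_t^\top.$$
The $Z_{n,h}$ are centered, uncorrelated for different $h$, and bounded in $L^2(\mathbb P)$. Hence
$$\mathbb EQ_n(\varphi)^2\le\mathfrak C\|\varphi\|_2^2,\qquad\mathbb E\sup_{\|\varphi\|_2\le1}Q_n(\varphi)^2\le\mathfrak Cn.\tag{3}$$
The central limit theorem for finitely dependent sequences applies to the lags $h\le H$. The other lags contribute a variance of at most $\mathfrak C\sum_{h>H}\|a_h\|^2$. So the finite-dimensional limits are Gaussian with covariance
$$4\sum_{h\ge1}\operatorname{tr}\big(a_h(\varphi)^\top\Sigma a_h(\psi)\Sigma\big).\tag{4}$$
Parseval's identity turns (4) into the stated formula. $\square$

### 5.2 Proof for Section 3.1

*Proof of Theorem 1.* By homogeneity let $\|\varphi\|_2=1$. Put
$$\theta=\tfrac12-\tfrac1p,\qquad\tau=n^{-\theta/2},\qquad\eta=\theta/4,$$
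so that $x^2\tau\le1$. Let $\xi_t,\mu_n,\widetilde Q_n$ be as in Lemma 2 with $t_n=n^{1/p}$. Then $\|\xi_t\|\le2n^{1/p}$ and $\mathbb E\|\xi_t\|^p\le\mathfrak C$. By that lemma,
$$\Omega_n=\Big\{\max_{t\le n}\|N_t\|\le n^{1/p},\ \sup_{\|\psi\|_2\le1}|Q_n(\psi)-\widetilde Q_n(\psi)|\le1\Big\}$$
has probability tending to one.

Write $\widetilde Q_n(\varphi)=\sum_{s\ne t}k_{st}$ with $k_{st}=k_{ts}=n^{-1/2}\xi_s^\top a_{s-t}\xi_t$. From $\sum_h\|a_h\|^2\le\mathfrak C$ we get
$$\sum_{s\ne t}\mathbb Ek_{st}^2\le\mathfrak C,\qquad\sum_{t:\,t\ne s}\mathbb E_tk_{st}^2\le\mathfrak Cn^{2/p-1}=\mathfrak C\tau^4,\qquad\sum_{s\ne t}\mathbb E|k_{st}|^p\le\mathfrak Cn^{1-p/2}=\mathfrak C\tau^{2p}.\tag{5}$$
Split $k_{st}=m_{st}+\ell_{st}$ with $\ell_{st}=k_{st}\mathbf 1\{|k_{st}|>\tau\}$. Read $|\ell|^0$ as $\mathbf 1\{\ell\ne0\}$. Then (5) gives, for $i=0,1,2$,
$$\sum_{s\ne t}\mathbb E|\ell_{st}|^i\le\mathfrak C\tau^{i+2},\qquad\sum_{t:\,t\ne s}\mathbb E_t|\ell_{st}|^i\le\mathfrak C\tau^{i+2}.\tag{6}$$

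**Step 1: the small summands.** Put $g_{st}=(1-\mathbb E_s)(1-\mathbb E_t)m_{st}$. Since $\mathbb E_tm_{st}=-\mathbb E_t\ell_{st}$,
$$\Big|\sum_{s\ne t}(m_{st}-g_{st})\Big|\le2\sum_sV_s+\mathfrak C\tau^3,\qquad V_s=\sum_{t:\,t\ne s}\mathbb E_t|\ell_{st}|.$$
The $V_s$ are independent. By (6), $0\le V_s\le1$ and $\sum_s\mathbb EV_s\le1$ for large $n$. Thus $\mathbb E\exp(\sum_sV_s)\le e^2$, and $\sum_sV_s\le x+2$ with probability at least $1-e^{-x}$.

We apply Lemma 1 to $(g_{st})$. By (5) and the inequality $\mathbb E_tg_{st}^2\le2\mathbb E_tk_{st}^2+2\mathbb Ek_{st}^2$,
$$A_1\le\mathfrak C,\qquad A_3\le\mathfrak C\tau^2,\qquad A_4\le4\tau.$$
Further, $g_{st}=k_{st}-(1-\mathbb E_s)(1-\mathbb E_t)\ell_{st}$, so (6) gives $A_2(g)\le A_2(k)+\mathfrak C\tau^2$.

To bound $A_2(k)$, note that $\sum_s\mathbb Eu_s(\xi_s)^2\le1$ implies $\sum_s\|\mathbb E[\xi_su_s(\xi_s)]\|^2\le\mathfrak C$. The block Toeplitz matrix $(a_{s-t}\mathbf 1\{s\ne t\})$ has symbol $\Phi^H\varphi\Phi-a_0$, so its operator norm is at most $\mathfrak C\|\varphi\|_\infty$. Together with $A_2(k)\le A_1(k)$, this yields
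$$A_2(k)\le\mathfrak C\min\{1,n^{-1/2}\|\varphi\|_\infty\}.$$
Since $x^2\tau\le1$, we conclude that $|\sum m_{st}|\le\mathfrak Cb_n(\varphi,x)$ with probability at least $1-\mathfrak Ce^{-x}$.

**Step 2: the large summands.** Join $s$ and $t$ by an edge if $\ell_{st}\ne0$. Let $S$ be the set of vertices that lie on an edge. If $|S|\ge2r-1$, we can successively choose $r$ edges, each containing a vertex that lies on none of the earlier ones.

We bound the expected number of such sequences. Fix the earlier edges and condition on the variables at their vertices. The last edge has either two new vertices, or one new vertex and one of at most $2r$ old ones. By (6) with $i=0$, the conditional expected number of choices is at most $\mathfrak Cr\tau^2$. Iterating,
$$\mathbb P(|S|\ge2r-1)\le(\mathfrak Cr\tau^2)^r.$$
Take $r=\lceil x/\log(1/\tau)\rceil$. Since $x\le\tau^{-1/2}$, we have $\mathfrak Cr\tau\le1$ for large $n$. The probability is then at most $\tau^r\le e^{-x}$. Outside this event, $|S|\le2r-2\le4x/(\theta\log n)$.

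**Step 3: conclusion.** All nonzero $\ell_{st}$ have $s,t\in S$. On $\Omega_n$,
$$|\ell_{st}-n^{-1/2}N_s^\top a_{s-t}N_t|\le\tau+\mathfrak Cn^{-\theta}\|\mu_n\|\le2\tau$$
for large $n$. Hence $|\sum\ell_{st}-Q_n^S(\varphi)|\le2\tau|S|^2\le\mathfrak C$. Combining this with Step 1 and the definition of $\Omega_n$ proves the theorem. $\square$

### 5.3 Proofs for Section 3.2

We first fix a chaining scheme. Let $\mathcal F_j\subset\mathcal F$, $j\ge0$, be $2^{-j}$-nets of minimal size. Give each point of $\mathcal F_j$, $j\geq1$, a parent in $\mathcal F_{j-1}$ within distance $2^{1-j}$. Let $\mathcal D_j$ be the set of differences between the points of $\mathcal F_j$ and their parents, so that $|\mathcal D_j|\le|\mathcal F_j|$.

For $\varphi\in\mathcal F$, follow the ancestors of a closest point of $\mathcal F_J$ and let $J\to\infty$ along a diagonal subsequence. This gives points $\pi_j\varphi\in\mathcal F_j$ such that $\pi_{j-1}\varphi$ is the parent of $\pi_j\varphi$ and $\|\varphi-\pi_j\varphi\|_2\le2^{1-j}$.

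Given finite-dimensional convergence, the FCLT is equivalent to the existence of finite partitions of $\mathcal F$ on whose cells the oscillation is asymptotically small in probability (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6). By Proposition 1, it therefore follows from
$$\lim_{i\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_{\varphi\in\mathcal F}|Q_n(\varphi-\pi_i\varphi)|>\varepsilon\Big)=0\quad\text{for all }\varepsilon>0.\tag{7}$$

*Proof of Theorem 2.* (a) Let $\mathcal G\subset\mathcal H$ be bounded. Take an independent copy $(N_t')$ of the noise and independent random signs $(\chi_t)$. The sequence
$$N_t^\chi=\tfrac12(N_t+N_t')+\tfrac12\chi_t(N_t-N_t')$$
has the same law as $(N_t)$. The form $Q_n(\varphi)$ computed from $N^\chi$ is a multilinear polynomial of degree two in $\chi$. Its coefficient of $\chi_s\chi_t$ is
$$\tfrac12n^{-1/2}(N_s-N_s')^\top a_{s-t}(\varphi)(N_t-N_t').$$
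With the other signs fixed, this coefficient is the average of $\chi_s\chi_tQ_n(\varphi)$ over the four values of $(\chi_s,\chi_t)$. Let $M_n'$ denote $M_n$ computed from $N-N'$. Conditioning on $N,N'$ and choosing the maximizing pair, we obtain
$$\mathbb P(M_n'(\mathcal G)>2\varepsilon)\le4\,\mathbb P\big(\sup\nolimits_{\mathcal G}|Q_n|>\varepsilon\big).\tag{8}$$
Now let $(s,t)$ be the first pair attaining $M_n(\mathcal G)$. It depends only on $N$, so $N_s'$ and $N_t'$ have the law of $N_1$. Since $\max_{k\le n}\|N_k\|=o_{\mathbb P}(\sqrt n)$, it follows that
$$M_n(\mathcal G)\le M_n'(\mathcal G)+o_{\mathbb P}(1).\tag{9}$$
For a single function $\varphi$, a union bound gives
$$\mathbb P(M_n(\{\varphi\})>\varepsilon)\le\varepsilon^{-2}\sum_h\|a_h\|^2\ \mathbb E\big[\|N_1\|^2\|N_2\|^2\,\mathbf 1\{\|N_1\|\|N_2\|>\mathfrak c\varepsilon\sqrt n\}\big]\to0.\tag{10}$$

Suppose that the FCLT holds, and let $\varepsilon,\delta>0$. There is a finite partition of $\mathcal F$ such that the set $\mathcal G$ of differences within cells satisfies $\limsup_n\mathbb P(\sup_{\mathcal G}|Q_n|>\varepsilon)\le\delta$. Apply (8) and (9) to $\mathcal G$, and (10) to one function from each cell. This gives $\limsup_n\mathbb P(M_n(\mathcal F)>3\varepsilon)\le4\delta$, which proves (a).

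(b) Let $\mathcal F$ be polynomial, so that $|\mathcal F_j|\le\mathfrak C2^{jv}$, and assume $M_n(\mathcal F)\to0$ in probability. Put $x_j=j+\log|\mathcal F_j|\le\mathfrak Cj$ and $J=\lceil\log_2n\rceil$. Let $j_n=\lfloor\mathfrak c\log n\rfloor$, with $\mathfrak c$ so small that $j_n\le J$ and $C_0x_j/\log n<2$ for $j\le j_n$.

Apply Theorem 1 with $x=x_j$ to each element of $\mathcal D_j$, $i<j\le j_n$. Here $|S|\le1$, so $Q_n^S=0$. Outside an event of probability $o(1)+\mathfrak Ce^{-i}$,
$$\sup_{\mathcal F}|Q_n(\pi_{j_n}\varphi-\pi_i\varphi)|\le\mathfrak C\sum_{j>i}j2^{-j}.$$

Next, there are at most $\mathfrak Cn^v$ functions $\pi_J\varphi-\pi_{j_n}\varphi$. Apply Theorem 1 to them with $x=(v+1)\log n$. Now $|S|$ is bounded by a constant. With probability tending to one,
$$\sup_{\mathcal F}|Q_n(\pi_J\varphi-\pi_{j_n}\varphi)|\le\mathfrak C2^{-j_n}\log n+\mathfrak CM_n(\mathcal F)=o_{\mathbb P}(1).$$
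Finally, (3) gives $\sup_{\mathcal F}|Q_n(\varphi-\pi_J\varphi)|=O_{\mathbb P}(n^{-1/2})$. This proves (7).

Passing to the convex hull does not change $M_n$. Replacing a convex combination $\sum_k\lambda_k\varphi_k$ by $\sum_k\lambda_k\pi_i\varphi_k$ changes $Q_n$ by at most the supremum in (7). Moreover, $Q_n$ is tight on the convex hull of the finite set $\mathcal F_i$. So the FCLT also holds on the convex hull of $\mathcal F$. $\square$

From now on we use the quantile representation
$$\|N_t\|=q(U_t),\qquad q(u)=\inf\{y\ge0:\mathbb P(\|N_1\|>y)\le1/u\},$$
on an enlarged probability space. The variables $U_t$ and $\bar U_t=\min(U_t,n)$ are as in Lemma 4.

*Proof of Corollary 1.* Here $M_n(\mathcal F)=n^{-1/2}\max_{t<s}c(s-t)|N_s||N_t|$. With probability bounded away from zero, two innovations exceed $n^{1/p}$ in absolute value. Then $M_n(\mathcal F)\ge\mathfrak c\,c(n)n^{2/p-1/2}$, which gives necessity.

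Conversely, $q(u)\le\mathfrak Cu^{1/p}$ and $\max_{t\le n}U_t=O_{\mathbb P}(n)$. So $|N_t|\le O_{\mathbb P}(1)\bar U_t^{1/p}$ uniformly in $t$. For dyadic $u\le n$ there are at most $nu$ pairs with $u\le s-t<2u$. By Lemma 4(a), outside an event of probability $\mathfrak C/\lambda$, all these pairs satisfy
$$\bar U_s\bar U_t\le\lambda nu(n/u)^{(p-2)/4},$$
simultaneously for all dyadic $u$. Hence
$$M_n(\mathcal F)\le O_{\mathbb P}(1)\max_{u\le n}\ c(u)u^{2/p-1/2}(u/n)^{(p-2)/(4p)}=o_{\mathbb P}(1).$$
Theorem 2 applies with any moment exponent in $(2,p)$. $\square$

### 5.4 Proofs for Section 3.3

*Proof of Theorem 3.* We may assume $\rho(1)=1$.

**(i) implies (ii).** Take as centers $0$ and the elements of $\mathcal F_\rho$ with $h\le(u-1)/m^2$. By (B1), every other element lies within $\mathfrak C\rho(u)$ of $0$. So $\mathcal F_\rho$ is of type $\rho$.

**(ii) implies (iii).** Put $\Gamma_l(R)=\frac1{2\pi}\int\Phi^HR\,\Phi\,e^{-il\omega}d\omega$. Then $\Gamma_l(R)\to0$ as $|l|\to\infty$, and
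$$a_k(\varphi_{h,R})=\Gamma_{h-k}(R)+\Gamma_{h+k}(R)^\top.\tag{11}$$
Let $x,y\in\mathbb R^d$ be unit vectors. By (A3), each of $\Phi x$ and $\Phi y$ has a component that is a nonzero function of $e^{-i\omega}$ in the disc algebra. Such a function vanishes only on a null set. Hence $x^\top\Gamma_l(R)y\ne0$ for some $l$ and $R$.

By compactness there is an $l_0$ such that $\max_{|l|\le l_0,R}|x^\top\Gamma_l(R)y|\ge\mathfrak c$ for all unit vectors $x,y$. With $k=\lfloor n/3\rfloor$, (11) gives for large $n$
$$M_n(\mathcal F_\rho)\ge\mathfrak c\,\frac{\rho(n+l_0)}{\sqrt n}\ \max_{t\le k}\|N_t\|\ \max_{n-k<s\le n}\|N_s\|.$$
The left side tends to zero in probability by Theorem 2(a). The two maxima are independent with the same law, and $\rho(n+l_0)\ge\mathfrak c\rho(n)$. Thus $\rho(n)n^{-1/2}\max_{t\le k}\|N_t\|^2\to0$ in probability. Four blocks of length $k$ cover $\{1,\dots,n\}$ for large $n$, so (iii) follows.

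**(iii) implies (i).** We verify (7) in five steps.

**Step 1: the noise and the nets.** Put $T(u)=u^{1/4}\rho(u)^{-1/2}$ and $\kappa=\frac14-\frac\alpha2>0$. By (B1), $T(u)\le\mathfrak Cu^{1/2-\kappa}$. Condition (iii) says that
$$n\,\mathbb P(\|N_1\|>\delta T(n))\to0\quad\text{for all }\delta>0.\tag{12}$$
Hence $q(u)=o(T(u))$, and $\mathbb E\|N_1\|^p<\infty$ for some $p>2$.

Fix $0<\sigma<\kappa$ with $\sigma':=p(\frac12-\sigma)-1>0$. Call a pair $s\ne t$ *heavy* if $\|N_s\|\|N_t\|>n^{1/2-\sigma}$. There are numbers $\delta_n\to0$ and an integer $r$ such that, with probability tending to one,
$$\|N_t\|\le\delta_nT(\bar U_t)\ \text{ whenever $t$ belongs to a heavy pair},\tag{13}$$
$$\text{for each $h$, at most $2r$ heavy pairs have }s-t=h.\tag{14}$$

To see (13), note that $\max_{t\le n}\|N_t\|=o_{\mathbb P}(T(n))$. This settles the indices with $U_t\ge n$. It also shows that, with probability tending to one, every member of a heavy pair has $q(U_t)\ge\mathfrak cn^{\kappa-\sigma}$. The corresponding $U_t$ are then uniformly large, and $q=o(T)$ settles the other indices.

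To see (14), note that a given pair is heavy with probability at most $\mathfrak Cn^{-1-\sigma'}$. Any $2r$ pairs with the same lag contain $r$ disjoint ones. So (14) fails with probability at most $2n(\mathfrak Cn^{-\sigma'})^r$, which tends to zero if $r>1/\sigma'$.

Let $\mathcal F$ be of type $\rho$, rescaled so that $\mathcal N(\rho(u),\mathcal F)\le u$. Define
$$u_j=\min\{u\in\mathbb N:\rho(u)\le2^{-j}\},\qquad x_j=2\log2u_j.$$
Then $|\mathcal D_j|\le u_j$. Minimality of $u_j$ and (B1) give $\rho(u_j)\le2^{-j}\le\mathfrak C\rho(u_j)$. Assumption B now yields
$$u_i/u_j\le\mathfrak C2^{(i-j)/\alpha}\ \ (i\le j),\qquad x_j\le\mathfrak C2^{j/\beta},\tag{15}$$
$$2^j\rho(n)>1\ \text{ and }\ x_j\le\mathfrak C(2^j\rho(n))^{1/\beta}\log n\qquad\text{if }u_j>n.\tag{16}$$
Put $\epsilon_0=1-\frac1{2\beta}>0$. Let $J$ be the smallest $j$ with $2^j\rho(n)\ge(\log n)^{3/\epsilon_0}$. Then $u_J>n$, $J\le\mathfrak C\log n$, and $x_J$ is bounded by a power of $\log n$.

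**Step 2: reduction to heavy pairs.** Apply Theorem 1 with $x=x_j$ to every $\psi\in\mathcal D_j$, $i<j\le J$. The exceptional probability is at most $o(1)+\mathfrak C\sum_{j>i}u_j^{-1}$, and the series converges by (15).

Outside the exceptional event, each such $\psi$ has a set $S$ with $|S|\le C_0x_j/\log n$ as in Theorem 1. The pairs in $S$ that are not heavy contribute at most $\mathfrak C|S|^2n^{-\sigma}2^{-j}\le2^{-j}$ to $Q_n^S(\psi)$ for large $n$. Therefore
$$\max_{\psi\in\mathcal D_j}|Q_n(\psi)|\le\mathfrak C\big(2^{-j}\sqrt{x_j}+x_j\min\{2^{-j},n^{-1/2}\}\big)+H_j,$$
where
$$H_j=\max_{\psi\in\mathcal D_j}\ \max_{|S|\le C_0x_j/\log n}\ \frac1{\sqrt n}\sum_{(s,t)\in S^2\text{ heavy}}\|a_{s-t}(\psi)\|\|N_s\|\|N_t\|.$$
By (15), the terms before $H_j$ sum to at most $\mathfrak C2^{-i\epsilon_0}+\mathfrak CJx_Jn^{-1/2}=\mathfrak C2^{-i\epsilon_0}+o(1)$. If $\beta>1$, one may instead use $\sum_jx_j2^{-j}<\infty$, which justifies Remark 2.

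It remains to show that $\sum_{j\le J}H_j$ and $\sup_{\mathcal F}|Q_n(\varphi-\pi_J\varphi)|$ are $o_{\mathbb P}(1)$. In Steps 3 and 4 we work on the event where (13) and (14) hold.

**Step 3: levels with $u_j\le n$.** Let $u,w,w'\in[1,n]$ and $\zeta=ww'/(nu)$. By (B1), $\rho(u)/\rho(w)\le K\max(1,w/u)^\alpha$. Also,
$$\max(1,w/u)\max(1,w'/u)\le(n/u)\max(1,\zeta).$$
Consequently
$$\frac{\rho(u)T(w)T(w')}{\sqrt n}\le K\Big(\frac un\Big)^\kappa\zeta^{1/4}\max(1,\zeta)^{\alpha/2}\le K\Big(\frac un\Big)^\kappa\max(1,\zeta)^{1/2}.\tag{17}$$

For $\psi\in\mathcal D_j$ write $\|a_h(\psi)\|=\mathfrak C\rho(u_j)\,y_h(\psi)$ with $\sum_hy_h(\psi)^2\le1$. At these levels $|S|$ is bounded by a constant. So (13) and (17) give
$$H_j\le\mathfrak C\delta_n^2(u_j/n)^\kappa\max(1,W_j)^{1/2},\qquad W_j=\max_{\psi\in\mathcal D_j}\max_{s\ne t}\frac{y_{s-t}(\psi)^2\,\bar U_s\bar U_t}{nu_j}.$$
For $z\ge1$, a union bound and Lemma 4(a) give
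$$\mathbb P(W_j>z)\le\sum_{\psi\in\mathcal D_j}\sum_hn\,\frac{y_h(\psi)^2(1+\log(n/u_j))}{z\,nu_j}\le\frac{1+\log(n/u_j)}z.$$
Take $z=\lambda(n/u_j)^\kappa$ with $\lambda\ge1$. The $u_j$ grow geometrically by (15), so these probabilities sum to at most $\mathfrak C/\lambda$. Outside their union,
$$\sum_{j:\,u_j\le n}H_j\le\mathfrak C\delta_n^2\sqrt\lambda\sum_{j:\,u_j\le n}(u_j/n)^{\kappa/2}\le\mathfrak C\delta_n^2\sqrt\lambda.$$
The sum is therefore $o_{\mathbb P}(1)$.

**Step 4: levels with $u_j>n$ and $j\le J$.** By (14), the sum of $\|a_{s-t}(\psi)\|^2$ over all heavy pairs is at most $\mathfrak C4^{-j}$. Apply the Cauchy–Schwarz inequality, (13), and $T(\bar U_s)^2\le\sqrt{U_s}/\rho(n)$. This gives
$$H_j\le\frac{\mathfrak C\delta_n^2}{2^j\rho(n)\sqrt n}\ \max_{|S|\le C_0x_j/\log n}\ \sum_{s\in S}\sqrt{U_s}\le\mathfrak C\delta_n^2\Lambda_n\,(2^j\rho(n))^{-\epsilon_0}.$$
The last inequality uses (16) and the variable $\Lambda_n=O_{\mathbb P}(1)$ of Lemma 4(b). Since $2^j\rho(n)>1$ at these levels, their sum is at most $\mathfrak C\delta_n^2\Lambda_n=o_{\mathbb P}(1)$.

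**Step 5: levels $j>J$.** By (12) and Lemma 2 with $t_n=T(n)$, we may replace $Q_n$ by $\widetilde Q_n$. The truncated variables satisfy $\|\xi_t\|\le n$ for large $n$, and
$$\mathbb E\|\xi_1\|^4\le\mathfrak C\,\mathbb ET(\bar U_1)^4\le\mathfrak C\rho(n)^{-2}\,\mathbb E\bar U_1\le\mathfrak C\rho(n)^{-2}\log n.$$
Lemma 3, (16) and the choice of $J$ give
$$\mathbb E\sup_{\mathcal F}|\widetilde Q_n(\varphi-\pi_J\varphi)|\le\mathfrak C\frac{(\log n)^{3/2}}{\rho(n)}\sum_{j>J}2^{-j}\sqrt{x_j}\le\mathfrak C(\log n)^2\sum_{j>J}(2^j\rho(n))^{-\epsilon_0}\le\frac{\mathfrak C}{\log n}.$$
Steps 2 to 5 prove (7). $\square$

*Proof of Corollary 2.* For $v<2$, (3) gives $\mathbb E\max_{\mathcal D_j}|Q_n|\le\mathfrak C2^{-j}|\mathcal D_j|^{1/2}$. This is summable, so (7) holds.

For the two middle rows apply Theorem 3 with $\rho(u)=u^{-1/v}$ and $\rho(u)=(\log2u)^{-1/\gamma}$. Both satisfy Assumption B. We have $T(n)=n^{(v+2)/(4v)}$ and $T(n)^4=n(\log2n)^{2/\gamma}$, respectively, so (12) is the stated tail condition.

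For the last row take $\mathcal F_\rho$ with $\rho(u)=(\log2u)^{-1/2}$. It is uniformly bounded and has entropy $O(\varepsilon^{-2})$. Fix $l,R$ with $\Gamma_l(R)\ne0$. Choose $k_0$ such that $\|\Gamma_{l+k}(R)\|\le\|\Gamma_l(R)\|/4$ for $|k|\ge k_0$.

Consider the functions $\rho(h)\varphi_{h,R}$ with $h\in[H,H^2]$ a multiple of $k_0$. Their weights differ by a factor of at most $\sqrt2$. By (4) and (11) at lag $h-l$, the corresponding values of $G$ are $\mathfrak c\rho(H)$-separated in $L^2(\mathbb P)$ for large $H$. Sudakov's minoration bounds their expected maximum below by $\mathfrak c\rho(H)\sqrt{\log H}\ge\mathfrak c$.

These functions tend uniformly to $0$ as $H\to\infty$. A tight version of $G$ would have continuous paths and an integrable supremum, so the expected maximum would tend to zero. This is a contradiction. $\square$

### 5.5 Proofs for Section 4

*Proof of Corollary 3.* Since $T(u/k^4)\le T(u)/k$, the stated condition is equivalent to $n\nu(\|Bz\|>\delta T(n))\to0$ for all $\delta>0$. The Lévy measure of $N_1$ is $\int_0^\Delta\nu(e^{Au}Bz\in\cdot\,)\,du$, and $\|e^{Au}Bz\|$ is comparable to $\|Bz\|$ for $u\in[0,\Delta]$.

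Write $N_1=N^0+\sum_{i\le\Pi}\zeta_i$, where the compound Poisson sum collects the jumps of norm greater than one. The independent remainder $N^0$ has all moments. The stated condition then means that $n\mathbb P(\|\zeta_1\|>\delta T(n))\to0$ for all $\delta$. This follows from (12), because
$$\mathbb P(\|N_1\|>t)\ge\mathbb P(\Pi=1)\,\mathbb P(\|\zeta_1\|>2t)\,\mathbb P(\|N^0\|\le t).$$
Conversely,
$$n\,\mathbb P(\|N_1\|>2\delta T(n))\le o(1)+\sum_{k\ge1}k\,\mathbb P(\Pi=k)\ n\,\mathbb P(\|\zeta_1\|>\delta T(n)/k).$$
For each $k$, the quantity $n\mathbb P(\|\zeta_1\|>\delta T(n)/k)$ tends to zero and is at most $\mathfrak Ck^4$. Dominated convergence gives (12), and Theorem 3 applies. $\square$

*Proof of Corollary 4.* The class $\{\varphi_\lambda\}$ is uniformly bounded with covering numbers $O(\varepsilon^{-2})$, and $\mathbb E\|N_1\|^p<\infty$. Choose $v>2$ with $4v/(v+2)\le p$. Corollary 2, Remark 1(c) and the continuous mapping theorem give the convergence.

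Since $P\psi_\lambda=0$, we have $\operatorname{tr}(a_0(\psi_\lambda)M)=0$ for all symmetric $M$. Hence $a_0(\psi_\lambda)=0$, and Proposition 1 gives the covariance. $\square$

## 6 Auxiliary results

We use the decoupling theorem of de la Peña and Montgomery-Smith (1995). For independent $\xi_t$, an independent copy $(\xi_t')$ and kernels $g_{st}$ with values in a Banach space, it states that
$$\mathbb P\Big(\Big\|\sum_{s\ne t}g_{st}(\xi_s,\xi_t)\Big\|\ge z\Big)\le\mathfrak C\,\mathbb P\Big(\mathfrak C\Big\|\sum_{s\ne t}g_{st}(\xi_s,\xi_t')\Big\|\ge z\Big)$$
with a universal constant. Together with Theorem 3.3 of Giné et al. (2000), it gives the first lemma.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent. For $s\ne t$, let $g_{st}=g_{ts}$ be a bounded real function of $(\xi_s,\xi_t)$ with $\mathbb E_sg_{st}=\mathbb E_tg_{st}=0$. Put*
$$A_1^2=\sum_{s\ne t}\mathbb Eg_{st}^2,\qquad A_3^2=\max_s\Big\|\sum_{t:\,t\ne s}\mathbb E_tg_{st}^2\Big\|_\infty,\qquad A_4=\max_{s\ne t}\|g_{st}\|_\infty,$$
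$$A_2=\sup\Big\{\sum_{s\ne t}\mathbb E[g_{st}u_s(\xi_s)w_t(\xi_t)]:\ \sum_s\mathbb Eu_s(\xi_s)^2\le1,\ \sum_t\mathbb Ew_t(\xi_t)^2\le1\Big\}.$$
*Then, with a universal constant and for all $x>0$,*
$$\mathbb P\Big(\Big|\sum_{s\ne t}g_{st}\Big|>\mathfrak C\big(A_1x^{1/2}+A_2x+A_3x^{3/2}+A_4x^2\big)\Big)\le\mathfrak Ce^{-x}.$$

As a function of the kernels, $A_2$ is a seminorm. The Cauchy–Schwarz inequality gives $A_2\le A_1$.

**Lemma 2.** *Let Assumption A hold and $n\mathbb P(\|N_1\|>t_n)\to0$. Put $\mu_n=\mathbb E[N_1\mathbf 1\{\|N_1\|\le t_n\}]$ and $\xi_t=N_t\mathbf 1\{\|N_t\|\le t_n\}-\mu_n$. Let $\widetilde Q_n$ be $Q_n$ computed from $(\xi_t)$. Then $\sqrt n\|\mu_n\|\to0$ and*
$$\sup_{\|\varphi\|_2\le1}|Q_n(\varphi)-\widetilde Q_n(\varphi)|\to0\quad\text{in probability}.$$

*Proof.* Since $N_1$ is centered, $\|\mu_n\|^2\le\mathbb E\|N_1\|^2\,\mathbb P(\|N_1\|>t_n)=o(1/n)$. With probability tending to one, $N_t=\xi_t+\mu_n$ for all $t\le n$. The squared supremum is then at most
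$$\frac{\mathfrak C}n\sum_{h=1}^{n-1}\Big\|\sum_{t=1}^{n-h}\big(\xi_{t+h}\mu_n^\top+\mu_n\xi_t^\top+\mu_n\mu_n^\top\big)\Big\|^2.$$
Its expectation is at most $\mathfrak C(n\|\mu_n\|^2+n^2\|\mu_n\|^4)\to0$. $\square$

**Lemma 3.** *In the setting of Lemma 2, let $n\ge2$ and $\|\xi_t\|\le n$. For every finite nonempty $\mathcal D\subset\mathcal H$,*
$$\mathbb E\max_{\psi\in\mathcal D}|\widetilde Q_n(\psi)|\le\mathfrak C\log n\,\big(1+\mathbb E\|\xi_1\|^4\big)^{1/2}\sqrt{\log(2|\mathcal D|)}\ \max_{\psi\in\mathcal D}\|\psi\|_2.$$

*Proof.* Decouple, symmetrize both sequences, and treat the $d^2$ pairs of coordinates separately. It suffices to bound the scalar forms
$$\mathcal B_\psi(X,X')=n^{-1/2}\sum_{s,t}c_{s-t}(\psi)X_sX_t'.$$
Here $c_0=0$ and $\sum_hc_h(\psi)^2\le\mathfrak C\|\psi\|_2^2$. The sequences $X,X'$ are independent, and each consists of a coordinate of $(\xi_t)$ multiplied by independent signs.

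Let $X^{(0)}$ retain the entries of absolute value at most one. For $1\le k\le\lceil\log_2n\rceil$, let $X^{(k)}$ retain those with absolute value in $(2^{k-1},2^k]$. Then
$$\mathcal B_\psi(X,X')=\sum_k\mathcal B_\psi(X^{(\le k)},X'^{(k)})+\sum_k\mathcal B_\psi(X^{(k)},X'^{(<k)}).$$

Consider a term of the first sum, and condition on everything except the signs of $X$. It is a Rademacher sum. By Parseval's identity, the Euclidean norm of its coefficients is at most
$$\mathfrak C\,2^kn^{-1/2}\|\psi\|_2\ \sup_\omega\Big|\sum_tX_t'^{(k)}e^{it\omega}\Big|.$$
The inequality of Salem and Zygmund (1954) states that $\mathbb E\sup_\omega|\sum_{t\le n}\chi_ty_te^{it\omega}|\le\mathfrak C\sqrt{\log n}\,\|y\|$ for independent signs $\chi_t$. Combined with the maximal inequality for sub-Gaussian variables, it gives
$$\mathbb E\max_{\mathcal D}|\mathcal B_\psi(X^{(\le k)},X'^{(k)})|\le\mathfrak C\sqrt{\log n\,\log(2|\mathcal D|)}\ \big(4^k\,\mathbb E(X_1'^{(k)})^2\big)^{1/2}\max_{\mathcal D}\|\psi\|_2.$$
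Finally, $\sum_k4^k\mathbb E(X_1'^{(k)})^2\le1+4\mathbb E\|\xi_1\|^4$. The Cauchy–Schwarz inequality over the $O(\log n)$ values of $k$ bounds the first sum. The second is treated in the same way. $\square$

**Lemma 4.** *Let $U_t$ be i.i.d. with $\mathbb P(U_t>u)=1/u$ for $u\ge1$, and put $\bar U_t=\min(U_t,n)$.*

*(a) If $1\le u\le n$ and $z\ge nu$, then $\mathbb P(\bar U_1\bar U_2>z)\le(1+\log(n/u))/z$.*

*(b) $\Lambda_n:=\max_{\emptyset\ne S\subset\{1,\dots,n\}}(n|S|)^{-1/2}\sum_{s\in S}\sqrt{U_s}=O_{\mathbb P}(1)$.*

*Proof.* (a) The probability is zero for $z\ge n^2$. Otherwise, conditioning on $\bar U_2$ shows that it equals
$$z^{-1}\mathbb E[\bar U_2\mathbf 1\{\bar U_2>z/n\}]=z^{-1}(1+\log(n^2/z)).$$

(b) Let $\lambda\ge2e$. The $i$-th largest of $U_1,\dots,U_n$ exceeds $\lambda n/i$ with probability at most $\binom ni(i/(\lambda n))^i\le(e/\lambda)^i$. Outside the union of these events, which has probability at most $2e/\lambda$, we have $\Lambda_n\le2\sqrt\lambda$. $\square$
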